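# A One-Swap Proof of the Multi-Class $\mathcal H$-Consistency Bound for Adversarial Sum Losses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adversarially robust classifiers are trained with surrogate losses, whose use must be justified by a comparison with the adversarial zero-one loss. Awasthi, Mao, Mohri and Zhong (2023) gave such a comparison, an $\mathcal H$-consistency bound, for multi-class sum losses. We give a short, self-contained proof of their theorem in full. It compares a hypothesis with one that ranks the labels in the same way, except that the top-scoring label and the most probable label trade places. It does not sort the conditional probabilities, evaluate the optimal surrogate risk, or use the rearrangement inequality. The same argument gives the guarantee for smooth adversarial losses and the optimal constant for composed sum losses. Finally, we show that the symmetry assumption must concern hypotheses as functions, not only their values at each point.

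## 1 INTRODUCTION

A small change to an input can alter the prediction of an otherwise accurate neural network (Szegedy et al., 2013). Robust classification therefore counts an example as an error unless its whole neighborhood is classified correctly. This loss is hard to optimize, so algorithms minimize a surrogate. What does a small surrogate error say about robustness?

The *$\mathcal H$-consistency bounds* of Awasthi et al. (2022a) answer this quantitatively for a given hypothesis set $\mathcal H$. Awasthi et al. (2022b) derived multi-class bounds, including one for the adversarial version of the sum loss (Weston and Watkins, 1998) with the $\rho$-margin function. The main theorem of Awasthi et al. (2023) covers a broad family of auxiliary functions and underlies their PSAL algorithm. Its proof builds a hypothesis that orders all labels by conditional probability, computes its risk, and concludes with the rearrangement inequality. The extension to composed losses by Mao et al. (2023), also presented by Zhong (2025), starts from the same fully sorted hypothesis.

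Other techniques are known in neighboring settings. Frank and Niles-Weed (2023) use minimax duality for two classes and all measurable functions. Mohri and Zhong (2026) analyze non-adversarial sum losses by decomposing the risk over pairs of labels.

The target regret, however, involves only two labels: the top-scoring one and the most probable one. Is there any need to put the others in order? We show that there is not. Swapping these two labels, and separating the scores, already lowers the conditional surrogate risk by at least the entire target regret.

Exchange arguments are classical. Repeated exchanges prove the rearrangement inequality (Hardy et al., 1952), and Zhang (2004) exchanges two scores to study the order of minimizers of sum losses. Competitors that modify only two scores also appear in the non-adversarial analysis of Mao et al. (2023). From Awasthi et al. (2023) we keep the reduction to conditional regrets and two observations: the sum loss of a well-separated hypothesis is a rank, and a non-robust top label costs one extra unit. Our contribution is that one swap replaces the rest of their argument. We know of no earlier proof of the theorem along these lines.

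Section 2 fixes notation. Section 3 states the guarantees and compares the proofs. Section 4 examines the symmetry assumption. The complete proof of the main theorem is Appendix A.

## 2 PRELIMINARIES

Let $\mathcal X$ be a subset of a normed space, $\mathcal Y=\{1,\dots,c\}$ with $c\ge2$, and $\mathcal H$ a set of functions $h\colon\mathcal X\times\mathcal Y\to\mathbb R$. Fix $\gamma,\rho>0$ and write
$$B(x)=\{x'\in\mathcal X:\|x-x'\|\le\gamma\},\qquad \Delta_h(x,y,y')=h(x,y)-h(x,y').$$
The *adversarial zero-one loss* $\ell_\gamma(h,x,y)$ is $1$ if $\Delta_h(x',y,y')\le0$ for some $x'\in B(x)$ and $y'\ne y$, and is $0$ otherwise.

Let $\Psi_\rho\colon\mathbb R\to[0,1]$ equal $1$ on $(-\infty,0]$ and $0$ on $[\rho,\infty)$. This includes all the functions $\Psi_\rho$ of Awasthi et al. (2023), which are also non-increasing and Lipschitz. The main example is the $\rho$-margin function $\Phi_\rho(t)=\min\{1,\max\{0,1-t/\rho\}\}$. The *adversarial sum loss*, which they denote by $\widetilde\Psi^{\rm sum}_\rho$, is
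$$L(h,x,y)=\sup_{x'\in B(x)}\sum_{y'\ne y}\Psi_\rho\big(\Delta_h(x',y,y')\big).$$

For a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$ and a loss $\ell$, put $\mathcal R_\ell(h)=\mathbb E_{\mathcal D}[\ell(h,x,y)]$ and $\mathcal R^*_{\ell,\mathcal H}=\inf_{h\in\mathcal H}\mathcal R_\ell(h)$. As in the original work, the functions being integrated are assumed measurable.

## 3 $\mathcal H$-CONSISTENCY GUARANTEES FROM ONE SWAP

With $p(x,y)=\mathcal D(Y=y\mid X=x)$, the *conditional risk* and its infimum are
$$\mathcal C_\ell(h,x)=\sum_y p(x,y)\,\ell(h,x,y),\qquad \mathcal C^*_{\ell,\mathcal H}(x)=\inf_{h\in\mathcal H}\mathcal C_\ell(h,x).$$
Their difference is the *conditional regret* $\Delta\mathcal C_{\ell,\mathcal H}(h,x)$. The *minimizability gap* is $\mathcal M_{\ell,\mathcal H}=\mathcal R^*_{\ell,\mathcal H}-\mathbb E_X[\mathcal C^*_{\ell,\mathcal H}(x)]$. Directly from these definitions,
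$$\mathcal R_\ell(h)-\mathcal R^*_{\ell,\mathcal H}+\mathcal M_{\ell,\mathcal H}=\mathbb E_X\big[\Delta\mathcal C_{\ell,\mathcal H}(h,x)\big].\tag{1}$$

We call $\mathcal H$ *symmetric* if $(x,y)\mapsto h(x,\pi(y))$ lies in $\mathcal H$ for every $h\in\mathcal H$ and every permutation $\pi$ of $\mathcal Y$. This holds when the $c$ score functions range independently over a common family $\mathcal F$, which is the condition of Awasthi et al. (2023); see Section 4. It also holds for the softmax versions of such sets.

A *ranking* is a bijection $r\colon\mathcal Y\to\{0,\dots,c-1\}$, with $0$ the top rank. A hypothesis $g$ *realizes $r$ at $x$* if
$$\Delta_g(x',y,y')\ge\rho\quad\text{whenever } x'\in B(x)\text{ and } r(y)<r(y').$$
The set $\mathcal H$ is *locally $\rho$-consistent* if, at each $x$, some member of $\mathcal H$ realizes some ranking. This is the original definition without its requirement of bounded scores, which we do not need.

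**Theorem 1 ($\mathcal H$-consistency bound; Awasthi et al., 2023, Theorem 1).** *Let $\mathcal H$ be symmetric and locally $\rho$-consistent. For every distribution $\mathcal D$ and every $h\in\mathcal H$,*
$$\mathcal R_{\ell_\gamma}(h)-\mathcal R^*_{\ell_\gamma,\mathcal H}\le\mathcal R_L(h)-\mathcal R^*_{L,\mathcal H}+\mathcal M_{L,\mathcal H}-\mathcal M_{\ell_\gamma,\mathcal H}.\tag{2}$$

Appendix A contains the proof. The simplification comes from the choice of competitor. A lower bound on a regret does not need an optimal competitor, so we choose one whose ranking agrees with that of $h$ on all but two labels. The other labels then cancel. Table 1 shows the effect on each step.

*Table 1: The two proofs of Theorem 1.*

| Step | Awasthi et al. (2023) | Appendix A |
|---|---|---|
| Probabilities | Fully sorted | One maximizer chosen |
| Scores of $h$ | Sorted at every $x'\in B(x)$, with sums re-indexed under the suprema | Ranked at $x$ only |
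| Competitor | Ordered by probability, with its risk computed | One swap away from the ranking of $h$ |
| Key inequality | Rearrangement, after passing to the weights $(c-1,c-1,c-2,\dots,1)$ | A label other than the top one has rank at least $1$ |
| Target regret | Computed exactly | Bounded from above |

The proof uses only two lower bounds on the loss of $h$. Both also hold for the *smooth adversarial sum loss* minimized by PSAL,
$$S(h,x,y)=\sum_{y'\ne y}\Phi\big(\Delta_h(x,y,y')\big)+\nu\sup_{x'\in B(x)}\big\|\overline\Delta_h(x',y)-\overline\Delta_h(x,y)\big\|_2,$$
where $\overline\Delta_h(x,y)=(\Delta_h(x,y,y'))_{y'\ne y}$.

**Corollary 2 (Smooth losses; Awasthi et al., 2023, Corollary 2).** *In the setting of Theorem 1, suppose that $\Psi_\rho$ is $\mu$-Lipschitz, $\Phi\ge\Psi_\rho$ and $\nu\ge\mu$. Then (2) holds with $\mathcal R_S(h)$ in place of $\mathcal R_L(h)$.*

The proof is in Appendix B. The original derivation goes through $S\ge L$, which Appendix A.2 of that paper establishes for $\nu\ge\mu\sqrt{c-1}$. This inequality can fail at $\nu=\mu$. For example, take $\mathcal X=\mathbb R$, $c=3$, $\Phi=\Psi_\rho=\Phi_\rho$ and $\nu=1/\rho$. If $h$ has scores $(\rho,0,0)$ at $x$ and zero elsewhere, then $S(h,x,1)=\sqrt2<2=L(h,x,1)$. Our argument does not use $S\ge L$ and covers the whole stated range $\nu\ge\mu$.

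The swap also applies to the composed losses
$$L_\varphi(h,x,y)=\sup_{x'\in B(x)}\varphi\Big(\sum_{y'\ne y}\Psi_\rho\big(\Delta_h(x',y,y')\big)\Big).$$

**Theorem 3 (Composed losses).** *In the setting of Theorem 1, let $\varphi\colon[0,\infty)\to[0,\infty)$ be non-decreasing with $\varphi(0)=0<\varphi(1)$. Then*
$$\mathcal R_{\ell_\gamma}(h)-\mathcal R^*_{\ell_\gamma,\mathcal H}+\mathcal M_{\ell_\gamma,\mathcal H}\le\frac1{\varphi(1)}\Big(\mathcal R_{L_\varphi}(h)-\mathcal R^*_{L_\varphi,\mathcal H}+\mathcal M_{L_\varphi,\mathcal H}\Big).\tag{3}$$
*For every such $\mathcal H$, there are $\mathcal D$ and $h\in\mathcal H$ for which both sides equal $1$.*

The proof is in Appendix C. Taking $\varphi(u)=u$ shows that the constant in Theorem 1 is optimal. Mao et al. (2023, Theorem 5.2) treat $L_\varphi$ for $\Psi_\rho=\Phi_\rho$ and a one-parameter family of functions $\varphi$ containing $\log(1+u)$. The arXiv version of their statement displays the factor $\varphi(1)$. The equality case above shows that the reciprocal is needed when $\varphi(1)<1$.

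## 4 ANALYSIS OF THE SYMMETRY CONDITION

Awasthi et al. (2023) write symmetry as
$$\{[h(x,1),\dots,h(x,c)]:h\in\mathcal H\}=\{[f_1(x),\dots,f_c(x)]:f_1,\dots,f_c\in\mathcal F\},\tag{4}$$
with $\mathcal F$ taking at least two values at each point. As an identity between sets of functions of $x$, (4) implies symmetry in our sense. Their proof uses it in this way, since it reorders the scores of a hypothesis on a whole ball at once. One could instead read (4) as a separate identity between subsets of $\mathbb R^c$ for each $x$. Under that reading the bound is false, so our formulation gives up nothing in this respect.

**Theorem 4 (Negative result for pointwise symmetry).** *There is a locally $\rho$-consistent set $\mathcal H$ that satisfies (4) separately at each point, and for which (2) with $\Psi_\rho=\Phi_\rho$ fails for some $\mathcal D$ and $h\in\mathcal H$.*

The example is given in Appendix D.

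## 5 CONCLUSION

The $\mathcal H$-consistency bound for adversarial sum losses follows from one transposition in the ranking of the given hypothesis. The same computation covers smooth and composed losses. The only property of the perturbation set it uses is $x\in B(x)$, so these guarantees hold for any perturbation model that allows the input to remain unchanged.

## A PROOF OF THEOREM 1

*Proof.* By (1), it suffices to show that $\Delta\mathcal C_{\ell_\gamma,\mathcal H}(h,x)\le\Delta\mathcal C_{L,\mathcal H}(h,x)$ for each $x$. Fix $x$ and write $p_y=p(x,y)$. Let $r$ rank the labels by decreasing score $h(x,\cdot)$, breaking ties arbitrarily. Let $a$ be the label with $r(a)=0$, let $b$ be a most probable label, and put $e=\ell_\gamma(h,x,a)$.

*The target loss.* We have $\mathcal C_{\ell_\gamma}(h,x)\le p_ae+1-p_a$. Any hypothesis has zero loss at $x$ for at most one label, since that label must have the strictly largest score. Hence $\mathcal C^*_{\ell_\gamma,\mathcal H}(x)\ge1-p_b$, and
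$$\Delta\mathcal C_{\ell_\gamma,\mathcal H}(h,x)\le p_ae+p_b-p_a.\tag{5}$$

*The swap.* Let $s$ be $r$ with the ranks of $a$ and $b$ exchanged. Some hypothesis in $\mathcal H$ realizes a ranking at $x$, and permuting its labels gives $g\in\mathcal H$ that realizes $s$ at $x$. For every $y$,
$$L(g,x,y)=s(y),\qquad L(h,x,y)\ge r(y),\qquad L(h,x,a)\ge e.\tag{6}$$
For the first, at every $x'\in B(x)$ the $s(y)$ labels above $y$ contribute $1$ each and the others contribute $0$. For the second, at $x'=x$ the $r(y)$ labels above $y$ contribute $1$ each. For the third, if $e=1$ then some label contributes $1$ at some $x'\in B(x)$.

Since $r(a)=0$, and $r$ and $s$ agree outside $\{a,b\}$, (6) gives
$$\begin{aligned}\mathcal C_L(h,x)-\mathcal C_L(g,x)&\ge p_ae+\sum_yp_y\big(r(y)-s(y)\big)\\&=p_ae+r(b)\,(p_b-p_a)\\&\ge p_ae+p_b-p_a.\end{aligned}\tag{7}$$
The last step holds because $p_b\ge p_a$, and $r(b)\ge1$ unless $b=a$. As $g\in\mathcal H$, the left side of (7) is at most $\Delta\mathcal C_{L,\mathcal H}(h,x)$. Comparing with (5) completes the proof. ∎

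## B PROOF OF COROLLARY 2

*Proof.* Keep the notation of Appendix A. All terms of $S$ are non-negative, and its first sum alone gives $S(h,x,y)\ge r(y)$. If $e=1$, choose $x'\in B(x)$ and $y'\ne a$ with $\Delta_h(x',a,y')\le0$. Then
$$1=\Psi_\rho\big(\Delta_h(x',a,y')\big)\le\Psi_\rho\big(\Delta_h(x,a,y')\big)+\mu\big|\Delta_h(x',a,y')-\Delta_h(x,a,y')\big|\le S(h,x,a).$$
So $S(h,x,\cdot)$ satisfies both lower bounds in (6), and (7) holds with $\mathcal C_S(h,x)$ in place of $\mathcal C_L(h,x)$. With (5), this gives
$$\Delta\mathcal C_{\ell_\gamma,\mathcal H}(h,x)\le\mathcal C_S(h,x)-\mathcal C^*_{L,\mathcal H}(x).$$
Take expectations, using (1) on the left and $\mathbb E_X[\mathcal C^*_{L,\mathcal H}(x)]=\mathcal R^*_{L,\mathcal H}-\mathcal M_{L,\mathcal H}$ on the right. ∎

## C PROOF OF THEOREM 3

*Proof.* Keep the notation of Appendix A. Since $\varphi$ is non-negative and non-decreasing, the reasons given for (6) yield
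$$L_\varphi(g,x,y)=\varphi(s(y)),\qquad L_\varphi(h,x,y)\ge\varphi(r(y)),\qquad L_\varphi(h,x,a)\ge\varphi(1)\,e.$$
Using $\varphi(0)=0$, the computation (7) becomes
$$\Delta\mathcal C_{L_\varphi,\mathcal H}(h,x)\ge\varphi(1)\,p_ae+\varphi(r(b))\,(p_b-p_a)\ge\varphi(1)\,(p_ae+p_b-p_a).$$
Now (5) and (1) give (3).

For the equality case, let $\mathcal D$ be a point mass at some $(x,y)$. A hypothesis realizing at $x$ a ranking with $y$ at rank $0$ has both losses equal to zero. Thus both best-in-class errors and both gaps vanish. A hypothesis $h$ realizing at $x$ a ranking with $y$ at rank $1$ has $\mathcal R_{\ell_\gamma}(h)=1$ and $\mathcal R_{L_\varphi}(h)=\varphi(1)$. Both hypotheses exist in $\mathcal H$, by symmetry and local $\rho$-consistency. ∎

## D PROOF OF THEOREM 4

*Proof.* Let $\mathcal X=\mathbb R$ and $c=3$, and let $\mathcal H$ consist of all measurable $h$ with $L(h,0,1)\ge1$. Given $x\in\mathbb R$ and $v\in\mathbb R^3$, consider the hypothesis with scores $v$ at $x$ and zero elsewhere. Its scores are all tied at some point of $B(0)$, so its loss $L$ at $(0,1)$ is $2$ and it belongs to $\mathcal H$. Hence (4) holds at each point, with $\mathcal F$ the constant functions.

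Now take the constant hypotheses $h\equiv(\rho,2\rho,0)$ and $g\equiv(\rho/2,0,0)$. We have $L(h,0,1)=L(g,0,1)=1$, so both lie in $\mathcal H$. The hypothesis $h$ is bounded and realizes a ranking at every point, so $\mathcal H$ is locally $\rho$-consistent.

Let $\mathcal D$ be the point mass at $(x,y)=(0,1)$. Both minimizability gaps vanish, and $\mathcal R_L(h)=\mathcal R^*_{L,\mathcal H}=1$. However, $\mathcal R_{\ell_\gamma}(h)=1$ and $\mathcal R_{\ell_\gamma}(g)=0$. The left side of (2) is therefore $1$ and the right side is $0$. ∎
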